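# Kinetic Schrödinger Bridges on Unitary and Orthogonal Groups Are NP-Hard at Fixed Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic generative models on Lie groups have an explicit transition kernel in the Abelian case, and resort to learned substitutes otherwise. We prove that on \(U(N)\) and \(SO(2N)\) no efficiently computable formula for this kernel exists unless P = NP. The friction \(\gamma\), noise \(\alpha\) and horizon \(T\) are fixed independently of \(N\), in the usual large-\(N\) normalization, with \(\alpha^2T^3\) below a threshold that depends on a bound for \(\gamma T\). In this regime it is NP-hard to approximate the kernel even within a factor \(e^{cN^2}\). The order of the exponent is optimal: for bounded velocities, the constant \(1\) is an \(e^{CN^2}\)-approximation. For concentrated terminal group observations, it is also NP-hard to evaluate the Doob control to a fixed root-mean-square accuracy. When the initial velocity is observed or is fixed by the reference law, Schrödinger bridges between smooth localized marginals cannot be sampled in polynomial time unless NP = RP. All results are worst-case, and the instance enters only through the endpoint data. The proof combines a dimension-uniform Laplace principle, a second-order analysis of minimum-acceleration paths near the antipode, and an encoding of Max-Cut by expanding representations of \(SL_2(\mathbb F_p)\).

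**Keywords:** Schrödinger bridge, Lie group, kinetic Langevin dynamics, Doob transform, Riemannian cubics, hardness of approximation

## 1 Introduction

Rotations and quantum evolutions take values in compact matrix groups. A convenient way to generate such data is to attach a Lie algebra velocity to the group variable and inject noise only into that velocity [1, 2]:

\[
dg_t=g_t\xi_t\,dt,\qquad d\xi_t=-\gamma\xi_t\,dt+\alpha\,dW_t. \tag{1.1}
\]

Zhang, Zhao and Ma [3] use (1.1) as the reference law \(Q\) of a Schrödinger problem. They minimize \(\mathrm{KL}(P\|Q)\) subject to prescribed laws for the observed endpoint variables. The central object is the density \(r(y\mid x)\) of the terminal observation \(y\) given the current state \(x=(g,\xi)\). It determines the Doob control

\[
\alpha\nabla_\xi\log\int r(y\mid x)\,\nu(dy), \tag{1.2}
\]

where \(\nu\) is the terminal factor. A point mass \(\nu\) gives the conditional bridge used as a teacher in bridge matching.

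On a torus, \(r\) is a wrapped Gaussian. On a non-Abelian group the Magnus series does not terminate, and both [2] and [3] switch to a different algorithm. This leaves a basic question. Is there an efficient non-Abelian formula that has not yet been found, or at least an efficient method that always approximates the kernel and its bridges?

There are reasons to hope so. The process (1.1) is easy to simulate and has no potential in which a difficult landscape could hide. Moreover, the *Brownian* heat kernel on \(U(N)\) is a ratio of two \(N\times N\) determinants, by Weyl's character formula.

We show that the answer is nevertheless negative. Suppose the target lies near the negative of the point that free motion would reach. The cheapest paths to it are then indexed by complex structures, and the commutator with the initial velocity induces an energy on this family. We arrange for that energy to count the edges cut in a graph.

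**Contributions.**

1. **Hardness with the optimal exponent.** At fixed low noise, we prove that the kernel is NP-hard to approximate within \(e^{c\dim G}\), whether or not the terminal velocity is observed. We obtain corresponding results for Doob controls with concentrated group-valued targets, and for sampling bridges with prescribed initial velocity (Theorem 3.4 and Corollary 3.5).
2. **A dimension-uniform Laplace principle.** For velocities bounded in operator norm, we compare the logarithm of the kernel with the minimal action. The error is uniform over \(N\) and over all target positions, including the cut locus (Theorem 3.1).
3. **Hardness of minimum-acceleration interpolation.** We identify the action near the antipode to second order, uniformly in \(N\) (Theorem 3.2). It follows that the least acceleration energy between two states has no polynomial-time approximation scheme unless P = NP.

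## 2 Related Work

**Kinetic dynamics and bridges on Lie groups.** Kong and Tao [1] study (1.1), with a potential, as a sampler. Zhu et al. [2] derive its Abelian kernel and use implicit score matching for non-Abelian groups. Chiarini et al. [4] study the Euclidean kinetic Schrödinger problem, and Mahmood et al. [5] treat Brownian Schrödinger bridges on compact groups. The non-Abelian error bound of [3] is conditional on accurate teachers and controls. Our results concern the cost of achieving such accuracy as the group grows.

**Small-noise asymptotics and Riemannian cubics.** Logarithmic kernel asymptotics go back to Varadhan [6]. Our dimension-uniform version uses two known devices: quasi-invariance under multiplication by smooth group-valued paths [7], and the isoperimetric approach to Gaussian large deviations [8]. Without friction, the minimizing paths are the Riemannian cubics of Noakes, Heinzinger and Paden [9]. The description of minimal geodesics from \(I\) to \(-I\) is familiar from Bott periodicity [10]. Our strategy of proving rigidity and then linearizing follows the derivation of linear elasticity in [11].

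**Computational hardness and position of this work.** Lai, Lim and Ye [12] prove NP-hardness of general quadratic optimization on Grassmannians. Briët, Regev and Saket [13] obtain constant-factor hardness for the noncommutative Grothendieck problem. Here the objective must be specified by just two matrices of bounded operator norm. To keep a constant gap under this restriction, we use the known construction of quantum expanders from group representations, and the separation between inequivalent representations [14, 15].

For diffusion models, posterior sampling [16] and steering by quadratic rewards [17] are known to be hard. In those results the prior or the reward carries the instance. In ours, the dynamics are (1.1) for every instance. To our knowledge, no hardness result was previously available for this kernel, its bridges, or its action.

## 3 Methodology

We pass from the kernel to a deterministic action, from the action to an energy on complex structures, and from that energy to Max-Cut. The construction and all proofs are in the Appendix.

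**Table 1: Main notation.**

| Symbol | Meaning |
|---|---|
| \(d\) | Dimension of the group |
| \(\kappa=\gamma T,\ \varepsilon=\alpha^2T^3\) | Rescaled friction and noise |
| \(z=(A,y)\) | Initial velocity and terminal observation |
| \(r(z),\ Q^z\) | Transition density and conditional bridge |
| \(E(g),\ E_*(z)\) | Action and minimal action |
| \(\mathrm{mc}(\Gamma)\) | Maximum cut of \(\Gamma\) divided by its number of vertices |

### 3.1 Kinetic kernel and action

Let \(G\) be \(U(N)\) or \(SO(2N)\), and let \(\mathcal A\) be \(M_N(\mathbb C)\) or \(M_{2N}(\mathbb R)\), respectively. We regard the first algebra as a subalgebra of the second. The Lie algebra \(\mathfrak g\) consists of the skew-adjoint elements of \(\mathcal A\).

With the trace normalized by \(\operatorname{tr}I=1\), put

\[
\langle a,b\rangle=\operatorname{Re}\operatorname{tr}(a^*b),\qquad \|a\|^2=\langle a,a\rangle,
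\]

and write \(\|a\|_\infty\) for the operator norm. Brownian motion, gradients and Lebesgue measure on \(\mathfrak g\) refer to the metric \(|\xi|^2=d\|\xi\|^2\). Thus \(\|\xi\|\) is the root mean square of the \(d\) coordinates of \(\xi\), and a standard Gaussian velocity has operator norm of order one.

Rescale time to \([0,1]\) and set \(u=T\xi\). By left invariance we may start at \(I\), so (1.1) becomes

\[
\dot g=gu,\qquad du=-\kappa u\,dt+\sqrt\varepsilon\,dW,\qquad (g_0,u_0)=(I,A). \tag{3.1}
\]

We consider two terminal observations:

- the *group observation* \(y=Y\), which prescribes \(g_1=Y\);
- the *full observation* \(y=(Y,B)\), which also prescribes \(u_1=B\).

For a datum \(z=(A,y)\), let \(r(z)=r(y\mid A)\) be the density of the observation. The base measure is Haar probability, times Lebesgue measure in the full case. Let \(Q^z\) be the conditional path law. Appendix C.1 constructs continuous versions of both.

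A datum is *bounded* if its velocities have operator norm at most \(2\). For tuples and paths, \(\|\cdot\|_\infty\) includes the maximum over components and times.

A path \(g\) is *\(z\)-admissible* if \(u=g^{-1}\dot g\in H^1\), \((g_0,u_0)=(I,A)\), and its terminal observation is \(y\). Define

\[
E(g)=\frac12\int_0^1\|\dot u+\kappa u\|^2dt,\qquad E_*(z)=\inf_{g\ z\text{-admissible}}E(g).
\]

For \(\kappa=0\), this is the covariant acceleration energy. Constants \(C,c>0\) may depend on \(\kappa\) or on a bound for it. They never depend on \(N\), on \(\varepsilon\), or on the instance.

### 3.2 From the kernel to the action

Asymptotics for a fixed group would force the noise to decrease with \(N\). The following estimate avoids this.

**Theorem 3.1 (Dimension-uniform Laplace principle).** *For every \(\kappa_0\) there are \(\varepsilon_1,C>0\) with the following properties. Let \(0\le\kappa\le\kappa_0\) and \(0<\varepsilon\le\varepsilon_1\), and let \(z\) be bounded. Then \(E_*(z)\le C\) and*

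\[
\Big|\frac\varepsilon d\log r(z)+E_*(z)\Big|\le C\sqrt\varepsilon. \tag{3.2}
\]

*For \(\vartheta\in(0,1]\), with \(Q^z\)-probability at least \(1-e^{-(\vartheta-C\sqrt\varepsilon)d/\varepsilon}\), there is a \(z\)-admissible path \(\bar g\) such that*

\[
\|g-\bar g\|_\infty\le C\sqrt\varepsilon,\qquad E(\bar g)\le E_*(z)+\vartheta. \tag{3.3}
\]

*Finally, for \(A'\in\mathfrak g\) with \(\|A'\|_\infty\le1\) and \(j=1,2\),*

\[
\big|\partial_t^j\,r(y\mid A+tA')\big|_{t=0}\le C(d/\varepsilon)^j\,r(y\mid A). \tag{3.4}
\]

### 3.3 The action near the antipode

Let \(\psi\) and the constant \(\lambda\) solve

\[
-\ddot\psi+\kappa^2\psi=\lambda,\qquad \psi(0)=0,\qquad\int_0^1\psi\,dt=1.
\]

The terminal condition is \(\dot\psi(1)+\kappa\psi(1)=0\) for the group observation, and \(\psi(1)=0\) for the full observation. By the maximum principle, \(\lambda>0\), \(\psi>0\) on \((0,1)\), and the endpoint zeros of \(\psi\) are simple. Put

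\[
s(t)=\int_0^t\psi,\qquad \beta(t)=\int_0^te^{-\kappa t'}dt',\qquad \mathcal J=\{J\in\mathfrak g:J^2=-I\}.
\]

Let \(A,F\in\mathfrak g\) have operator norm at most \(1\). For small \(\eta>0\), let \(z_\eta\) be the datum with initial velocity \(\eta A\) and terminal values

\[
Y=-e^{\eta\beta(1)A}e^{\eta^2F},\qquad B=\eta e^{-\kappa}Y^{-1}AY. \tag{3.5}
\]

The value \(B\) is omitted for the group observation.

**Theorem 3.2 (Effective energy).** *Fix \(\kappa\ge0\) and the observation. There are \(q>0\) and a function \(\omega(\eta)\to0\) as \(\eta\to0\), both independent of \(N,A,F\), such that*

\[
\Psi(J)=q\pi^2\|[A,J]\|^2+\lambda\pi\langle F,J\rangle
\]

*has the following properties for small \(\eta\).*

*(i) For every \(J\in\mathcal J\), \(\ E_*(z_\eta)\le\lambda\pi^2/2+\eta^2(\Psi(J)+\omega(\eta))\).*

*(ii) If \(g\) is \(z_\eta\)-admissible and \(E(g)\le\lambda\pi^2/2\), then some \(J\in\mathcal J\) satisfies*

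\[
E(g)\ge\lambda\pi^2/2+\eta^2(\Psi(J)-\omega(\eta)),\qquad \sup_t\|g_t-e^{\pi s(t)J}\|\le C\eta.
\]

The linear term in \(\Psi\) alone could be minimized by a polar decomposition. The commutator term comes from the initial momentum, and it is the source of the hardness.

### 3.4 Encoding Max-Cut

**Theorem 3.3 (Encoding).** *Fix \(\kappa\ge0\), the observation, and \(\sigma\in(0,1)\). Put \(\varsigma=\sin(\pi s(1/2))\). There are constants \(e_0>0\) and \(e_1\in(0,1)\) with the following property.*

*For every simple graph \(\Gamma\) with \(n\) vertices and maximum degree at most three, Appendix A gives an integer \(N=O(n^2)\), a datum \(z_\Gamma\), and a \(4\)-Lipschitz function \(\mathrm{Cut}:(\mathcal A,\|\cdot\|)\to[0,\mathrm{mc}(\Gamma)]\) such that*

\[
E_*(z_\Gamma)\le e_0-e_1(\mathrm{mc}(\Gamma)-\sigma), \tag{3.6}
\]

*and every \(z_\Gamma\)-admissible path satisfies*

\[
E(g)\ge e_0-e_1\big(\mathrm{Cut}(g_{1/2}/\varsigma)+\sigma\big). \tag{3.7}
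\]

Thus the minimal action approximates the maximum cut, and the midpoint of any nearly optimal path certifies a large cut. Since \(e_1\) does not decay with \(n\), this information survives noise of fixed strength.

### 3.5 Hardness of kernels, controls and bridges

An *input* consists of \(N\) and a datum with rational entries whose velocities have operator norm at most \(1\). Balls are taken in the operator norm.

**Theorem 3.4 (Main theorem).** *For every \(\kappa_0\) there are \(\varepsilon_0,\delta,c,C>0\) such that the following holds for each of the families \(U(N)\) and \(SO(2N)\). Fix \(\gamma\ge0\) and \(\alpha,T>0\) with*

\[
\gamma T\le\kappa_0,\qquad \varepsilon=\alpha^2T^3\le\varepsilon_0 .
\]

*(a) **Kernel.** For either observation, every input satisfies \(e^{-Cd/\varepsilon}\le r(z)\le e^{Cd/\varepsilon}\). It is NP-hard to approximate \(r(z)\) within a factor \(e^{cd/\varepsilon}\).*

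*(b) **Control.** Consider the group observation. For each \(Y\), fix any nonzero finite measure \(\nu_Y\) carried by the \(\delta\)-ball about \(Y\). It is NP-hard, under Turing reductions, to compute*

\[
\nabla_A\log\int r(y\mid A)\,\nu_Y(dy)
\]

*with error at most \(c/\varepsilon\) in the norm \(\|\cdot\|\).*

*(c) **Sampling.** Consider either observation. For each input \(z\), fix any mixture \(P_z\) of left-translated bridges \(g_0Q^{z'}\) in which \((g_0,z')\) lies in the \(\delta\)-ball about \((I,z)\) with probability at least \(3/4\). Suppose that the output of a randomized polynomial-time algorithm can be coupled with the midpoint of \(P_z\) so that their \(\|\cdot\|\)-distance is at most \(\delta\) with probability at least \(1/2\). Then NP = RP.*

*(d) **Action.** For either observation, it is NP-hard to approximate \(E_*(z)\) within a factor \(1+c\).*

For the choice \(\alpha^2=2\gamma\) of [2, 3], the theorem covers every \(\gamma>0\) and every sufficiently small fixed \(T\).

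The gradient in (b), multiplied by \(\alpha T\), is the Doob control (1.2) when time \(T\) remains. Hence (b) applies to the exact conditional teacher. It also applies to any factorized bridge whose target is carried by the ball, whatever its source, its reference initial law, or its total horizon of at least \(T\).

The same reductions show that polynomial-size circuits for these tasks, including finite-precision neural networks, would give NP \(\subseteq\) P/poly.

**Corollary 3.5 (Schrödinger bridges and mollified teachers).** *Under the hypotheses of Theorem 3.4, conclusion (c) holds for each of the following families, written in rescaled variables.*

1. *Schrödinger bridges that observe only the group coordinate at both ends, with reference initial law \(\mathrm{Haar}\otimes\delta_A\). The marginals are any smooth positive densities with mass at least \(7/8\) in the \(\delta/2\)-balls about \(I\) and \(Y\). These problems satisfy the endpoint kernel condition [3, Assumption 3.1].*
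2. *Schrödinger bridges for the stationary reference law, with \(\gamma>0\), that observe the full initial state. The marginals are any smooth densities supported in the \(\delta/2\)-balls about \((I,A)\) and \(y\).*
3. *The mollified teachers of [3] with group observation, whenever the normalized mollifier has mass at most \(e^{-2Cd/\varepsilon}/8\) outside the \(\delta\)-ball about \(Y\).*

## 4 Limitations and Future Work

The results are worst-case and concern growing matrix size. They give no obstruction on a fixed group or for the product kernel on \(SO(3)^k\). The hard targets are unlikely under the reference dynamics, so we claim nothing about the score at typical simulated endpoints.

The sampling results use information about the initial velocity. For the stationary reference with both velocities latent, we prove only hardness of evaluating the control at prescribed states.

We have not estimated \(\varepsilon_0\). It would be useful to locate this threshold, and to decide whether the kernel becomes tractable at large fixed noise.

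## 5 Conclusions

The division between Abelian and non-Abelian algorithms in kinetic generative modeling reflects a computational obstruction. On \(U(N)\) and \(SO(2N)\), at fixed low noise, one initial velocity and one target matrix can encode Max-Cut with a constant gap. Unless P = NP, no polynomial-time approximation of the kernel improves on the trivial worst-case guarantee by more than a constant factor in the exponent.

## Appendix

Appendix A gives the construction. Appendix B states the quoted results and proves two lemmas. Appendix C proves the theorems.

## A The Reduction

Let \(p\) be an odd prime and \(\chi\) a character of \(\mathbb F_p^\times\). The principal series representation of \(SL_2(\mathbb F_p)\) acts on the functions on \(\mathbb F_p^2\setminus\{0\}\) that satisfy \(f(tv)=\chi(t)f(v)\). It has dimension \(p+1\) and is given by explicit monomial unitary matrices.

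It is irreducible when \(\chi^2\ne1\), and two such representations are equivalent only if their characters are equal or inverse [20, §5.2]. This gives \((p-3)/2\) inequivalent irreducible representations.

**Algorithm 1 (From a graph to endpoint data).** The small constants \(\mu,\tau,\eta\le1/2\) are chosen in Appendix C.3.

1. Choose a prime \(p\in[2n+3,4n+6]\). Form the direct sum of \(n\) inequivalent irreducible principal series, acting on \(\mathbb C^D=\mathbb C^n\otimes\mathbb C^{p+1}\).
2. Let \(U,V\) be the images of \(\begin{pmatrix}1&1\\0&1\end{pmatrix}\) and \(\begin{pmatrix}0&1\\-1&0\end{pmatrix}\). Let \(\mathsf A\) be the adjacency matrix of \(\Gamma\) tensored with \(I_{p+1}\).
3. Set \(N=5D\). Let \(M\) be the skew-Hermitian \(5\times5\) block matrix with zero diagonal blocks whose nonzero upper blocks are
\[
M_{12}=M_{23}=M_{34}=M_{45}=I,\qquad M_{14}=U,\qquad M_{25}=V,\qquad M_{13}=\mu\mathsf A .
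\]
4. Put
\[
A=\frac i5\operatorname{diag}(1,2,3,4,5)\otimes I_D,\qquad F=\frac{2\pi q\tau}{\lambda}[A,M],
\]
and return the datum \(z_\Gamma=z_\eta\) of (3.5).

We have \(\|M\|_\infty\le5\), so \(\|F\|_\infty\le1\) for small \(\tau\).

A rational input within any fixed operator-norm distance of \(z_\Gamma\) can be computed in polynomial time. To keep \(Y\) exactly in \(G\), write \(-Y=(I+Z)(I-Z)^{-1}\) with \(Z\in\mathfrak g\), and round \(Z\). Only fixed-precision approximations of finitely many real constants are needed, and these are built into the reduction.

**Reading a cut.** Let \(P_j\) be the projection onto the \(j\)-th irreducible summand within the first of the five blocks. For \(a\in\mathcal A\), let \(m_j(a)\) be \(5n\langle a,iP_j\rangle\) clipped to \([-1,1]\). Define

\[
\mathrm{Cut}(a)=\frac1n\sum_{\{j,k\}\in\Gamma}\frac{1-m_j(a)m_k(a)}2 .
\]

This is the expected normalized cut of independent signs with means \(m_j(a)\). Hence \(0\le\mathrm{Cut}\le\mathrm{mc}(\Gamma)\).

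The matrices \(iP_j\) are orthogonal and have squared norm \(1/(5n)\). Bessel's inequality gives

\[
\frac1n\sum_j|m_j(a)-m_j(a')|^2\le5\|a-a'\|^2 .
\]

Since degrees are at most three, \(\mathrm{Cut}\) has Lipschitz constant at most \(3\sqrt5/2<4\). It is unchanged when a real multiple of \(I\) is added to its argument.

## B Auxiliary Results

### B.1 Quoted results and volume bounds

**Gap Max-Cut [18].** There is \(\sigma_0\in(0,1)\) such that the following problem is NP-hard. Given a graph \(\Gamma\) of maximum degree at most three and a rational number \(t\), distinguish \(\mathrm{mc}(\Gamma)\ge t\) from \(\mathrm{mc}(\Gamma)\le t-\sigma_0\). We may assume that \(\Gamma\) is simple, by subdividing every edge twice.

**Selberg's expansion theorem [19, Theorem 4.4.2].** There is an absolute \(c>0\) with the following property. In every unitary representation of \(SL_2(\mathbb F_p)\), every unit vector orthogonal to the invariant vectors is moved by at least \(c\) by one of the two generators in Algorithm 1.

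Apply this to conjugation on \(M_D(\mathbb C)\). By Schur's lemma, the invariant matrices are exactly those of the form \(\operatorname{diag}(m_1,\dots,m_n)\otimes I\). If \(\bar S\) denotes the orthogonal projection of \(S\) onto them, then

\[
\|S-\bar S\|\le C\big(\|[S,U]\|+\|[S,V]\|\big). \tag{B.1}
\]

**Gaussian estimates [8].** The standard norm bound for Gaussian matrices and Doob's inequality give an absolute \(K\) such that \(\mathcal K=\{\sup_{t\le1}\|W_t\|_\infty\le K\}\) has probability at least \(1/2\).

For a Cameron–Martin path \(h\), put \(\mathcal I(h)=\frac12\int\|\dot h\|^2\). Gaussian isoperimetry gives, for \(R\ge0\),

\[
\mathbb P\big(\sqrt\varepsilon W\notin\sqrt\varepsilon\mathcal K+\{h:\mathcal I(h)\le R\}\big)\le e^{-Rd/\varepsilon}. \tag{B.2}
\]

The Cameron–Martin formula and the symmetry of \(\mathcal K\) give

\[
\mathbb P\big(\sqrt\varepsilon W\in h+\sqrt\varepsilon\mathcal K\big)\ge\tfrac12e^{-\mathcal I(h)d/\varepsilon}. \tag{B.3}
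\]

**Volumes.** An operator-norm ball of radius \(\rho\le1\), in \(G\) or in \(\mathfrak g\), has volume between \((c\rho)^d\) and \(C^d\).

For \(G\), the exponential map is \(1\)-Lipschitz and maps the ball of radius \(\pi\) onto the group. That ball has a \(\rho\)-net of size at most \((1+2\pi/\rho)^d\).

For \(\mathfrak g\), the ball of radius \(K\) has Gaussian measure, and hence volume, at least \(1/2\). The unit ball lies in a Euclidean ball of radius \(\sqrt d\).

### B.2 Endpoint correction

Fix smooth functions \(\theta_0,\theta_1,\theta_2\) on \([0,1]\) such that:

- \(\theta_0(0)=0\), \(\dot\theta_0(0)=1\), and \(\theta_0=0\) on \([1/3,1]\);
- \(\theta_1=0\) on \([0,1/3]\), and \(\theta_1=1\) on \([2/3,1]\);
- \(\theta_2=0\) on \([0,2/3]\), \(\theta_2(1)=0\), and \(\dot\theta_2(1)=1\).

For \(H=(H_0,H_1,H_2)\in\mathfrak g^3\), set \(\Theta_Hg=e^{\theta_0H_0}e^{\theta_1H_1}e^{\theta_2H_2}g\). Its left velocity is \(u+\sum_j\dot\theta_jg^{-1}H_jg\). Thus \(\Theta_H\) fixes \(g_0\) and sends

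\[
(u_0,g_1,u_1)\longmapsto(u_0+H_0,\ e^{H_1}g_1,\ u_1+g_1^{-1}H_2g_1). \tag{B.4}
\]

It adds to \(\dot u+\kappa u\) the term

\[
a_H=\sum_j\Big((\ddot\theta_j+\kappa\dot\theta_j)g^{-1}H_jg-\dot\theta_j[u,g^{-1}H_jg]\Big).
\]

This term is linear in \(H\), and

\[
\|a_H\|\le C\|H\|_\infty(1+\|u\|). \tag{B.5}
\]

**Lemma B.1 (Stability of the action).** *Let \(g\) be \(z'\)-admissible with \(\|u_0\|_\infty\le2\), and let \(\|z-z'\|_\infty\le4\). There is a \(z\)-admissible path \(\bar g\) with*

\[
\|\bar g-g\|_\infty\le C\|z-z'\|_\infty,\qquad |E(\bar g)-E(g)|\le C\|z-z'\|_\infty(1+E(g)).
\]

*Replacing \(\kappa\) by \(\kappa'\in[0,\kappa_0]\) changes \(E(g)\) by at most \(C|\kappa-\kappa'|(1+E(g))\).*

*Proof.* Choose \(H\) in (B.4) to match \(z\), with a minimal logarithm for \(H_1\). Then \(\|H\|_\infty\le2\|z-z'\|_\infty\). Variation of constants gives \(\sup_t\|u_t\|\le2+\sqrt{2E(g)}\). The claims follow from (B.5) by expanding the square in \(E\). ∎

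Applying the lemma to the free motion \(e^{\beta(t)A}\) shows that \(E_*(z)\le C\) for bounded data.

### B.3 Rigidity of antipodal paths

For a function of \(s\in[0,1]\), write

\[
\mathcal W(f)=\int_0^1\big(\|\partial_sf\|^2-\pi^2\|f\|^2\big)ds.
\]

This quadratic form is nonnegative on \(H_0^1\).

**Lemma B.2 (Rigidity).** *Let \(k\) be an \(H^1\) path in \(G\) from \(I\) to \(-I\). There is \(J\in\mathcal J\) such that \(w=k-e^{\pi sJ}\) satisfies*

\[
\mathcal W(w)=\mathcal W(k)\ge0,\qquad\|w\|_{H^1}^2\le C\,\mathcal W(k).
\]

*Proof.* Expand \(k-\cos(\pi s)I=\sum_{m\ge1}K_m\sin(m\pi s)\). Integration by parts shows that \(\cos(\pi s)I\) is orthogonal to every function for the form \(\mathcal W\). Hence

\[
\varrho^2:=\mathcal W(k)=\frac{\pi^2}2\sum_{m\ge2}(m^2-1)\|K_m\|^2 .
\]

The part of the series with \(m\ge2\) is therefore \(O(\varrho)\) in \(H^1\), and so uniformly in \(s\).

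Put \(R=k(1/2)\). Then \(\|R-K_1\|\le C\varrho\), and \((I+R)/\sqrt2\) is within \(C\varrho\) of the unitary matrix \(k(1/4)\). Both matrices have bounded operator norm. Multiplying each by its adjoint gives \(\|R+R^*\|\le C\varrho\).

Write \(R\) in a maximal torus and replace each rotation angle by the nearer of \(\pm\pi/2\). Since \(2-2|\sin\theta|\le2\cos^2\theta\), this produces \(J\in\mathcal J\) with \(\|R-J\|\le\|R+R^*\|\). Finally, \(w\) is the sine series above with \(K_1\) replaced by \(K_1-J\). ∎

## C Theoretical Proofs

### C.1 Proof of Theorem 3.1

Expectations refer to (3.1), with \(\varepsilon\le1\). We treat the full observation. For the group observation, set \(H_2=0\) and omit the terminal velocity throughout.

**1. An exponential moment.** Define

\[
D_H=\exp\Big[-\frac d\varepsilon\Big(\sqrt\varepsilon\int\langle a_H,dW\rangle+\frac12\int\|a_H\|^2dt\Big)\Big],
\]

\[
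\Lambda=\sup_{\|H\|_\infty\le1}\Big(\sqrt\varepsilon\,\Big|\int\langle a_H,dW\rangle\Big|+\int\|a_H\|^2dt\Big).
\]

By linearity, the stochastic integral is defined for all \(H\) simultaneously. For \(\|H\|_\infty\le1\), we have \(|\log D_H|\le\|H\|_\infty\,d\Lambda/\varepsilon\). We claim that, for some \(c_0\in(0,1]\),

\[
\mathbb E\,e^{c_0d\Lambda/\varepsilon}\le e^{Cd/\varepsilon}. \tag{C.1}
\]

Write \(u_t=e^{-\kappa t}A+\sqrt\varepsilon Z_t\). The coordinates of \(Z_t\) are independent centered Gaussians of variance at most one. Jensen's inequality in time gives \(\mathbb E\exp(\frac14\int|Z_t|^2dt)\le2^{d/2}\). By (B.5), the quadratic part of \(\Lambda\) therefore satisfies a bound of the form (C.1).

A continuous local martingale \(L\) starting at zero satisfies \(\mathbb Ee^{L_1}\le(\mathbb Ee^{2[L]_1})^{1/2}\). The martingale \((d/\sqrt\varepsilon)\int\langle a_H,dW\rangle\) has bracket \((d/\varepsilon)\int\|a_H\|^2\). So the linear part satisfies such a bound for each fixed \(H\).

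Its supremum is at most twice its maximum over a \(1/2\)-net of the unit ball of \(\mathfrak g^3\), which can be chosen with at most \(5^{3d}\) points. Summing over the net and applying Cauchy–Schwarz proves (C.1).

**2. An exact representation.** Put \(\rho=2K\sqrt\varepsilon\), and choose \(\varepsilon_1\) so that \(4\rho\le c_0/2\). Let \(f\) be a continuous probability density on \(G\times\mathfrak g\) that vanishes outside the \(2\rho\)-ball about \((I,0)\) and equals its maximum \(f_{\max}\) on the \(\rho\)-ball. The volume bounds give

\[
|\log f_{\max}|\le Cd\log(2/\varepsilon)\le Cd/\sqrt\varepsilon. \tag{C.2}
\]

The drift \(a_H\) has linear growth. By Girsanov's theorem, under \(D_H\mathbb P\) the path \(\Theta_Hg\) has the reference law with initial velocity \(A+H_0\).

Average this identity over \((e^{H_1},H_2)\) with density \(f\). For each fixed path, change variables to the corrected endpoint \(y=(Y,B)\). By (B.4),

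\[
e^{H_1}=Yg_1^{-1},\qquad H_2=g_1(B-u_1)g_1^{-1},
\]

and this change of variables preserves measure. For bounded measurable \(\Phi\), we obtain

\[
r(y\mid A+H_0)\int\Phi\,dQ^{(A+H_0,y)}
=\mathbb E\big[f(e^{H_1},H_2)\,D_H\,\Phi(\Theta_Hg)\big]. \tag{C.3}
\]

Where \(f\ne0\), we have \(\|H_1\|_\infty,\|H_2\|_\infty\le4\rho\). By (C.1) and dominated convergence, the right side is continuous in \(y\) and in small \(H_0\) whenever \(\Phi\) is continuous. It therefore defines the continuous kernel. Given the positivity proved next, it also defines weakly continuous bridges.

Until Step 5, take \(H_0=0\).

**3. Lower bound.** For a Cameron–Martin path \(h\), let \(g^h\) start from \((I,A)\) and solve \(\dot u^h+\kappa u^h=\dot h\). Then \(E(g^h)=\mathcal I(h)\). If \(\sqrt\varepsilon W\in h+\sqrt\varepsilon\mathcal K\), then

\[
\|u-u^h\|_\infty\le\rho,\qquad\|g-g^h\|_\infty\le\rho. \tag{C.4}
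\]

The first bound follows from variation of constants, and the second from differentiating \(g(g^h)^{-1}\).

Choose a \(z\)-admissible \(g^h\) with action at most \(E_*(z)+\sqrt\varepsilon\). On the event in (B.3), the factor \(f\) in (C.3) equals \(f_{\max}\).

Since \(\mathcal I(h)\le C\), Markov's inequality and (C.1) give a constant \(C'\) such that \(\Lambda\le C'\) on at least half of that event. Thus

\[
r(z)\ge\tfrac14f_{\max}\exp\big[-(\mathcal I(h)+4C'\rho)d/\varepsilon\big].
\]

With (C.2), this proves the lower bound in (3.2).

**4. Upper bound and concentration.** Let \(R\le E_*(z)+1\). Let \(\mathcal B\) be the set of paths farther than \(C_1\rho\) from every \(z\)-admissible path of action at most \(R\). Put \(\mathcal B'=\{f\ne0,\ \Theta_Hg\in\mathcal B\}\).

Suppose that \(f\ne0\), and that \(\sqrt\varepsilon W\in h+\sqrt\varepsilon\mathcal K\) with \(\mathcal I(h)\le R-C_1\rho\). By (C.4), the endpoint of \(g^h\) is within \(3\rho\) of \(y\). For large \(C_1\), Lemma B.1 gives a \(z\)-admissible path of action at most \(R\) within \(C_1\rho\) of \(\Theta_Hg\). So \(\mathcal B'\) does not occur.

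Hence (B.2) gives \(\mathbb P(\mathcal B')\le e^{-(R-C_1\rho)d/\varepsilon}\), a bound that is trivial if \(R<C_1\rho\). Apply Hölder's inequality to (C.3), with exponent \(c_0/(4\rho)\) on \(D_H\):

\[
r(z)Q^z(\mathcal B)\le f_{\max}\,e^{C\rho d/\varepsilon}\,\mathbb P(\mathcal B')^{1-4\rho/c_0}
\le e^{-(R-C\sqrt\varepsilon)d/\varepsilon}.
\]

For \(R=E_*(z)-\sqrt\varepsilon\), every path belongs to \(\mathcal B\). This proves the upper bound in (3.2). For \(R=E_*(z)+\vartheta\), dividing by the lower bound on \(r(z)\) proves (3.3).

**5. Derivatives.** Take \(H_0=tA'\) in (C.3). The function \(\log D_H\) is quadratic in \(t\) and bounded by \(d\Lambda/\varepsilon\) on \([-1,1]\). Its coefficients are therefore at most \(Cd\Lambda/\varepsilon\), and (C.1) justifies differentiating under the expectation.

At \(t=0\), consider the probability measure \(\mathbb P^*=r(z)^{-1}fD_H\mathbb P\). By (C.1), (C.2) and (3.2),

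\[
\mathbb E^*e^{c_0d\Lambda/(2\varepsilon)}\le e^{Cd/\varepsilon}.
\]

Consequently \(\mathbb E^*\Lambda^2\le C\), which gives (3.4). ∎

### C.2 Proof of Theorem 3.2

We use both variables \(t\) and \(s=s(t)\). Dots denote \(t\)-derivatives.

**1. An exact decomposition of the action.** Write \(g=e^{\eta\beta(t)A}k\) and \(v=\dot kk^{-1}\). The right velocity of \(g\) is

\[
gug^{-1}=\eta e^{-\kappa t}A+e^{\eta\beta A}ve^{-\eta\beta A},
\]

and its derivative is \(g\dot ug^{-1}\). Therefore

\[
2E(g)=\int_0^1\|\dot v+\kappa v+\eta e^{-\kappa t}[A,v]\|^2dt.
\]

Admissibility means \(k(0)=I\), \(k(1)=-e^{\eta^2F}\) and \(v(0)=0\). For the full observation it also requires \(v(1)=0\).

Put \(x=v/\psi=(\partial_sk)k^{-1}\) and \(\mathsf Dx=\dot x+\eta e^{-\kappa t}[A,x]\). Since \(\langle x,[A,x]\rangle=0\), the integrand equals

\[
\psi^2\|\mathsf Dx\|^2+\psi(\dot\psi+\kappa\psi)\frac d{dt}\|x\|^2+(\dot\psi+\kappa\psi)^2\|x\|^2.
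\]

Integrate the middle term by parts. At a zero \(t_0\) of \(\psi\), the boundary term vanishes because \(\|v(t)\|^2=o(|t-t_0|)\). At a free terminal end, it vanishes because \(\dot\psi+\kappa\psi=0\). The equation for \(\psi\) then gives

\[
E(g)=\frac\lambda2\int\|x\|^2ds+\frac12\int\psi^2\|\mathsf Dx\|^2dt. \tag{C.5}
\]

The path \(\hat k=e^{-s\eta^2F}k\) joins \(I\) to \(-I\). Its right velocity in the variable \(s\) is

\[
\hat x=e^{-s\eta^2F}(x-\eta^2F)e^{s\eta^2F}.
\]

Since \(\int\|\hat x\|^2ds=\pi^2+\mathcal W(\hat k)\), we obtain

\[
E(g)-\frac{\lambda\pi^2}2
=\underbrace{\frac\lambda2\mathcal W(\hat k)+\frac12\int\psi^2\|\mathsf Dx\|^2dt}_{=:\mathcal R\ \ge\ 0}
+\lambda\eta^2\Big\langle F,\int x\,ds\Big\rangle-\frac\lambda2\eta^4\|F\|^2. \tag{C.6}
\]

**2. A scalar problem.** For \(\varphi\in H_0^1(ds;\mathbb C)\), set

\[
L\varphi=e^{i\pi s}(\partial_s\varphi-i\pi\varphi),\qquad
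\mathcal Q(\varphi)=\frac\lambda2\mathcal W(\varphi)+\frac12\int\psi^2\Big|\frac d{dt}L\varphi+e^{-\kappa t}\Big|^2dt.
\]

The value is \(+\infty\) unless \(L\varphi\in H^1_{\rm loc}(0,1)\). Define \(q=\inf\mathcal Q\), which is finite because \(\mathcal Q(0)<\infty\).

We claim that \(q>0\). Since \(L\sin(\pi s)=\pi\), adding a multiple of \(\sin(\pi s)\) does not change \(\mathcal Q\). If \(\mathcal Q(\varphi_m)\to0\), we may therefore remove the first sine mode and conclude that \(\varphi_m\to0\) in \(H^1\). Then \(L\varphi_m\to0\) locally in \(L^2\), while its derivative tends to \(-e^{-\kappa t}\). This is impossible.

The infimum is unchanged if we require \(\zeta=L\varphi\in H^1(dt)\) on the whole interval. To see this, suppose \(\mathcal Q(\varphi)<\infty\). By Cauchy–Schwarz, \(|\zeta(t)|=O(|t-t_0|^{-1/2})\) near each zero \(t_0\) of \(\psi\). Freeze \(\zeta\) on a shrinking interval next to each such zero. The resulting functions converge to \(\zeta\) in \(L^2(\psi\,dt)\), and their derivatives converge in \(L^2(\psi^2dt)\).

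Next subtract a vanishing multiple of \(e^{2\pi is}\) to restore the condition \(\int e^{-2\pi is}\zeta\,ds=0\). The formula

\[
\varphi(s)=e^{i\pi s}\int_0^se^{-2\pi is'}\zeta\,ds'
\]

then gives the required approximations in \(H_0^1\).

For \(J\in\mathcal J\), write \(X=\pi J\) and \(b=[A,X]\). Then \(Jb=-bJ\) and \(\|b\|_\infty\le2\pi\). Let complex numbers act on \(b\) by

\[
(c_1+ic_2)\cdot b=c_1b+c_2Jb\in\mathfrak g .
\]

On this plane, left multiplication by \(J\) acts as \(i\), and right multiplication acts as \(-i\). Both operations are skew-adjoint and preserve the plane, so they commute with the orthogonal projection onto it. If \(b\ne0\), write that projection as \(a\mapsto\ell(a)\cdot b\).

**3. Proof of (i).** Fix a nearly minimizing \(\varphi\) with \(\zeta=L\varphi\in H^1(dt)\). Define

\[
h=\eta\,(e^{i\pi s}\varphi)\cdot b,\qquad\hat k=e^he^{sX}.
\]

We have \(he^{sX}=\eta\varphi\cdot b\) and \(\partial_sh+[h,X]=\eta\zeta\cdot b\). Expanding the exponentials in operator norm gives

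\[
\hat k=e^{sX}+\eta\varphi\cdot b+O_\varphi(\eta^2)\ \text{ in }H^1(ds),
\qquad x=X+\eta\zeta\cdot b+O_\varphi(\eta^2)\ \text{ in }H^1(dt).
\]

The remainders are uniform in \(N,A,F,J\). The corresponding path \(g\) is admissible, since \(v=\psi x\) has the required zeros. By (C.6),

\[
E(g)=\lambda\pi^2/2+\eta^2\big(\mathcal Q(\varphi)\|b\|^2+\lambda\langle F,X\rangle\big)+O_\varphi(\eta^3).
\]

Let \(\eta\to0\), and then let \(\mathcal Q(\varphi)\downarrow q\). This proves (i) with a uniform error.

**4. Proof of (ii).** By (C.5), \(\int\|x\|^2ds\le\pi^2\). Hence \(\mathcal R\le C\eta^2\) and \(\|x-\hat x\|_{L^2(ds)}\le C\eta^2\). Lemma B.2 gives \(J\) such that \(\hat k=e^{sX}+w\) with \(\|w\|_{H^1}\le C\eta\). This proves the asserted bound on \(g_t-e^{\pi s(t)J}\).

We also have the exact identity

\[
\hat x-X=(\partial_sw-Xw)(e^{-sX}+w^*). \tag{C.7}
\]

The last factor is the unitary matrix \(\hat k^*\), so \(\|x-X\|_{L^2(ds)}\le C\eta\). The terms involving \(F\) in (C.6) therefore sum to \(\lambda\eta^2\langle F,X\rangle+O(\eta^3)\).

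It remains to show that \(\mathcal R/\eta^2\ge q\|b\|^2-o(1)\) uniformly. Suppose this fails by a fixed amount along a sequence with \(\eta\to0\), where \(N\) and all matrices may vary. Since \(\mathcal R\ge0\), we may assume that \(\|b\|\) has a positive limit.

Put

\[
\varphi_\eta=\ell(w)/\eta,\qquad\zeta_\eta=\ell(x-X)/\eta.
\]

Along a subsequence, \(\varphi_\eta\rightharpoonup\varphi\) in \(H_0^1\). The dimension-free inequality

\[
|\langle a_1a_2,b\rangle|\le\|a_1\|\,\|a_2\|\,\|b\|_\infty,
\]

used for \(b\) and \(Jb\), controls the quadratic term in (C.7). It yields \(\zeta_\eta=L\varphi_\eta+O(\eta)\) in \(L^2(ds)\). Moreover,

\[
\ell(\mathsf Dx)/\eta=\dot\zeta_\eta+e^{-\kappa t}+e^{-\kappa t}\ell([A,x-X]),
\]

and the last term tends to zero in \(L^2(\psi^2dt)\).

The form \(\mathcal W\) is nonnegative on the component of \(w\) orthogonal to the plane. Projection therefore gives

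\[
\frac{\mathcal R}{\eta^2\|b\|^2}\ge\frac\lambda2\mathcal W(\varphi_\eta)+\frac12\int\psi^2\,|\ell(\mathsf Dx)/\eta|^2dt.
\]

The left side is bounded. Hence \(\ell(\mathsf Dx)/\eta\) converges weakly in \(L^2(\psi^2dt)\) to its distributional limit \(\frac d{dt}L\varphi+e^{-\kappa t}\). By weak lower semicontinuity, the lower limit of the right side is at least \(\mathcal Q(\varphi)\ge q\). This is a contradiction. ∎

### C.3 Proof of Theorem 3.3

For \(J\in\mathcal J\), let \(M_J=(M+JMJ)/2\). This is the orthogonal projection of \(M\) onto the matrices that anticommute with \(J\). Put

\[
\mathcal G(J)=\|M_J\|^2=\tfrac14\|[J,M]\|^2 .
\]

The matrix \([A,J]\) anticommutes with \(J\). By the choice of \(F\),

\[
\frac{\Psi(J)}{q\pi^2}=\|[A,J]\|^2-2\tau\langle M,[A,J]\rangle
=\|[A,J]-\tau M_J\|^2-\tau^2\mathcal G(J). \tag{C.8}
\]

Define

\[
e_0=\frac{\lambda\pi^2}2-\frac{12}5q\pi^2\tau^2\eta^2,\qquad e_1=\frac45q\pi^2\mu^2\tau^2\eta^2 .
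\]

In this subsection, the constants \(C\) do not depend on \(\mu,\tau,\eta\).

**1. Complex structures that commute with \(A\).** In both algebras, the commutant of \(A\) consists of the complex block-diagonal matrices. Indeed, commuting with \(A^2\) preserves the five blocks, and commuting with \(A\) then forces complex linearity. Its complex structures are

\[
J_0=i\operatorname{diag}(S_1,\dots,S_5),
\]

where the \(S_a\) are Hermitian involutions.

Use the normalized norm on each block. Let \(\mathcal D\) be the sum of \(\|S_aM_{ab}+M_{ab}S_b\|^2\) over the six upper blocks equal to \(I\), \(U\) or \(V\). The parallelogram identity gives

\[
10\,\mathcal G(J_0)=24-\mathcal D+\mu^2\|S_1\mathsf A-\mathsf AS_3\|^2. \tag{C.9}
\]

The four identity blocks imply \(\|S_a-(-1)^{a-1}S_1\|\le C\sqrt{\mathcal D}\). The blocks \(M_{14}\) and \(M_{25}\) then give

\[
\|[S_1,U]\|+\|[S_1,V]\|\le C\sqrt{\mathcal D}.
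\]

By (B.1), both \(S_1\) and \(S_3\) are within \(C\sqrt{\mathcal D}\) of \(\bar S_1=\operatorname{diag}(m_j)\otimes I\), where \(m_j=m_j(J_0)\in[-1,1]\). Also,

\[
\|[\bar S_1,\mathsf A]\|^2=\frac2n\sum_{\{j,k\}\in\Gamma}(m_j-m_k)^2\le8\,\mathrm{Cut}(J_0).
\]

Insert these bounds in (C.9), and maximize \(C\mu^2\sqrt{\mathcal D}-\mathcal D\) over \(\mathcal D\). We obtain

\[
\mathcal G(J_0)\le\frac{12}5+\frac45\mu^2\,\mathrm{Cut}(J_0)+C\mu^4. \tag{C.10}
\]

**2. Proof of (3.6).** Let \(S\) be the diagonal sign matrix of a maximum cut, tensored with \(I\). Take \(S_a=(-1)^{a-1}S\). Then \(\mathcal D=0\) and

\[
\mathcal G(J_0)=\frac{12}5+\frac45\mu^2\,\mathrm{mc}(\Gamma).
\]

The diagonal blocks of \(M_{J_0}\) vanish. Divide its \((a,b)\) block by \(i(a-b)/5\) to obtain \(P\in\mathfrak g\) with

\[
[A,P]=M_{J_0},\qquad PJ_0=-J_0P,\qquad\|P\|_\infty\le C.
\]

The matrix \(Z=J_0P/2\) lies in \(\mathfrak g\) and satisfies \([Z,J_0]=P\). Hence \(J=e^{\tau Z}J_0e^{-\tau Z}\) belongs to \(\mathcal J\), and \([A,J]=\tau M_{J_0}+O(\tau^2)\).

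By (C.8), \(\Psi(J)=-q\pi^2\tau^2\mathcal G(J_0)+O(\tau^3)\). Theorem 3.2(i) now gives (3.6), with \(\sigma\) replaced by \(C(\tau/\mu^2+\omega(\eta)/(\mu\tau)^2)\).

**3. Proof of (3.7).** Since \(\mathrm{Cut}\ge0\), we may assume that \(E(g)<e_0\). Theorem 3.2(ii) provides \(J\), and \(\Psi(J)\le0\) once \(\omega(\eta)\le q\pi^2\tau^2\). By (C.8), \(\|[A,J]\|\le10\tau\).

Let \(\bar J\) be the average of \(e^{tA}Je^{-tA}\) over \(t\in[0,10\pi]\). It is a skew-adjoint contraction, and it is the orthogonal projection of \(J\) onto the commutant of \(A\). The nonzero eigenvalues of \(\operatorname{ad}_A\) have modulus at least \(1/5\), so \(\|J-\bar J\|\le50\tau\).

Within each block, round the eigenvalues of \(\bar J\) to \(\pm i\). The resulting complex structure \(J_0\) satisfies

\[
\|\bar J-J_0\|^2=\operatorname{tr}(I-|\bar J|)^2\le1-\|\bar J\|^2=\|J-\bar J\|^2 .
\]

Thus \(\|J-J_0\|\le100\tau\). Both \(\mathcal G\) and \(\mathrm{Cut}\) are Lipschitz on \(\mathcal J\), so (C.10) holds for \(J\) with an additional error \(C\tau\).

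Moreover, \(g_{1/2}/\varsigma\) is within \(C\eta\) of \(J\) plus a real multiple of \(I\). Combining this with (C.8) and Theorem 3.2(ii) gives (3.7), with \(\sigma\) replaced by

\[
C\Big(\mu^2+\frac\tau{\mu^2}+\eta+\frac{\omega(\eta)}{\mu^2\tau^2}\Big).
\]

Choose \(\mu\), then \(\tau\), then \(\eta\) small enough that both errors are at most \(\sigma\), and that \(e_0>0\) and \(e_1<1\). None of these choices depends on \(\Gamma\). ∎

### C.4 Proof of Theorem 3.4

Put \(\sigma=\sigma_0/12\). Fix \(\bar\kappa\in[0,\kappa_0]\), and apply Theorem 3.3 at friction \(\bar\kappa\). We prove the result for \(|\kappa-\bar\kappa|<\delta\), with constants depending on \(\bar\kappa\). A finite cover of \([0,\kappa_0]\) then gives uniform constants.

Given \(\Gamma\), compute a rational input \(z\) within \(\delta\) of \(z_\Gamma\). Since \(\mathrm{Cut}\le\mathrm{mc}(\Gamma)\), Theorem 3.3 gives, at friction \(\bar\kappa\),

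\[
|E_*(z_\Gamma)-e_0+e_1\mathrm{mc}(\Gamma)|\le e_1\sigma .
\]

By Lemma B.1, passing to friction \(\kappa\) and to any \(z'\) within \(\delta\) of \(z\) changes the minimal action by at most \(C\delta\). Choose \(\delta\) and \(\varepsilon_0\) so small that every error \(C(\delta+\sqrt\varepsilon)\) below is at most \(e_1\sigma/2\). Then (3.2) gives

\[
\Big|\frac\varepsilon d\log r(z')+e_0-e_1\mathrm{mc}(\Gamma)\Big|\le2e_1\sigma. \tag{C.11}
\]

**Parts (a) and (d).** The two-sided kernel bound follows from Theorem 3.1. For small \(c\), an approximation as in (a) determines \(\mathrm{mc}(\Gamma)\) within \(4\sigma<\sigma_0/2\), by (C.11). This solves gap Max-Cut. The same holds for (d), because \(E_*(z)\le C\).

**Part (b).** Write the input as \((A,Y)\), and normalize \(\nu_Y\) to have mass one. Put

\[
\phi(t)=\frac\varepsilon d\log\int r(y\mid tA)\,\nu_Y(dy).
\]

By (C.11), \(\phi(1)\) is within \(2e_1\sigma\) of \(e_1\mathrm{mc}(\Gamma)-e_0\).

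At zero initial velocity, the derivation of (C.5) applies to any target position. It shows that, at friction \(\bar\kappa\),

\[
E_*(0,Y)=\frac\lambda2\|\log Y\|^2=\frac\lambda2\operatorname{tr}\arccos^2\!\Big(\frac{Y+Y^*}2\Big),
\]

with the minimum attained when \(x\) is a constant minimal logarithm of \(Y\). A fixed polynomial approximation of \(\arccos^2\) computes this value to any fixed accuracy. By Lemma B.1 and (3.2), we can therefore compute \(\phi(0)\) within \(e_1\sigma\).

The assumed gradient approximation gives \(\phi'(t)\) within \(c\), since the metric is \(d\langle\cdot,\cdot\rangle\) and \(\|A\|\le1\). Integrating (3.4) against \(\nu_Y\) gives \(|\phi''|\le Cd/\varepsilon\).

As \(\varepsilon\) is fixed, a Riemann sum with \(O(d)\) rational nodes recovers \(\phi(1)-\phi(0)\) within \(2c\). For \(c\le e_1\sigma/2\), this determines \(\mathrm{mc}(\Gamma)\) within \(5\sigma<\sigma_0/2\), including rounding errors.

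**Part (c).** Apply (3.3) with \(\vartheta=e_1\sigma\). Decrease \(\varepsilon_0\) so that its failure probability is at most \(1/8\). With probability at least \(1/2-1/4-1/8=1/8\), three events occur together:

- the output \(\hat g\) is within \(\delta\) of the true midpoint;
- the mixture component lies in the prescribed ball;
- conclusion (3.3) holds for that component.

On this event, Lemma B.1 gives a \(z_\Gamma\)-admissible path \(\bar g\) with

\[
\|\hat g-\bar g_{1/2}\|\le C(\delta+\sqrt\varepsilon),\qquad
E(\bar g)\le e_0-e_1(\mathrm{mc}(\Gamma)-3\sigma),
\]

where the action is taken at friction \(\bar\kappa\). By (3.7) and the Lipschitz bound,

\[
\mathrm{Cut}(\hat g/\varsigma)\ge\mathrm{mc}(\Gamma)-5\sigma.
\]

Given a gap instance \((\Gamma,t)\), compute \(\mathrm{Cut}(\hat g/\varsigma)\) within \(\sigma\), and accept if the computed value is at least \(t-6\sigma\). Yes-instances are accepted with probability at least \(1/8\). No-instances are never accepted, because \(\mathrm{Cut}\le\mathrm{mc}(\Gamma)\le t-12\sigma\). Repetition gives NP = RP. ∎

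### C.5 Proof of Corollary 3.5

In case 1, the reference endpoint density is \(r(g_0^{-1}g_1\mid A)\). It is continuous and positive on the compact space \(G\times G\). Its ratio to the product of the marginal densities is therefore bounded above and away from zero, which is the endpoint kernel condition.

In case 2, the reference endpoint density is continuous and positive on the compact support of the product of the marginals.

In both cases the product coupling has finite entropy, so the Schrödinger bridge exists. By the entropy chain rule, it is a mixture of reference bridges. Whatever the optimal coupling is, a union bound places both endpoints in their \(\delta/2\)-balls with probability at least \(3/4\). On that event \(\|g_0^{-1}g_1-Y\|_\infty\le\delta\), so Theorem 3.4(c) applies.

In case 3, the teacher is a mixture of the bridges \(Q^{(A,y)}\), with mixing density proportional to the mollifier times \(r(y\mid A)\). By the bounds in Theorem 3.4(a), its mass outside the \(\delta\)-ball is at most

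\[
\frac{e^{Cd/\varepsilon}\,e^{-2Cd/\varepsilon}/8}{(7/8)\,e^{-Cd/\varepsilon}}=\frac17 .
\]

Theorem 3.4(c) applies again. ∎
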